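\documentclass[oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Sq}{\mathbb{S}^q}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\Res}{Res}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{On a simple proof of the null limit law of two omnibus\\ tests of uniformity on the hypersphere}
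\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the null asymptotic distribution of the smooth maximum and Poisson kernel statistics for testing uniformity on the hypersphere, for every fixed dimension and tuning parameter. We sum an auxiliary Gaussian field over the sample and condition in two ways. The weighted chi-squared limit then follows from the one-dimensional central limit theorem, with no truncation, tail estimate, or multivariate limit theorem. The required facts on orthogonal polynomials are derived from the Poisson kernel, so no theory of spherical harmonics is assumed. The argument applies to any Sobolev statistic on the hypersphere whose weights are nonnegative and summable with multiplicity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Observations that record only an orientation, or a position within a cycle, are modeled as points on the hypersphere $\Sq:=\{\bx\in\mathbb{R}^{q+1}:\bx'\bx=1\}$, $q\geq1$; see \cite{Mardia1999} for examples and methods. Their analysis usually starts by asking whether any direction is preferred. For an independent and identically distributed (iid) sample $\bX_1,\ldots,\bX_n$ from a distribution $\mathrm{P}$, this means testing
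\begin{align*}
\Hcal_0:\mathrm{P}=\nu_q\quad\text{vs.}\quad\Hcal_1:\mathrm{P}\neq\nu_q,
\end{align*}
where $\nu_q$ is the uniform probability measure on $\Sq$.

Many tests of $\Hcal_0$ fall in the Sobolev class of \cite{Beran1968} and \cite{Gine1975}. \cite{FdM2023} studied two of them, the \emph{smooth maximum} and \emph{Poisson kernel} tests. Their Theorem~1 states that, under $\Hcal_0$, both statistics converge in law to centered series of weighted chi-squared variables. It is deduced from the general limit theorem of \cite{Gine1975} and \cite{Prentice1978}, which carries all the probabilistic work. \cite{Ding2025} analyze the Poisson kernel statistic through a Karhunen--Lo\`eve decomposition, and \citet[Theorems 2.2 and 5.1]{Edelmann2026} reach the limit of the smooth maximum statistic through the theory of degenerate $U$-statistics. The usual proofs of these general theorems either use a central limit theorem (CLT) in Hilbert space, or truncate the spectrum and interchange two limits \citep[Section 5.5.2]{Serfling1980}. The second route, in a streamlined form such as that of \citet[proof of Theorem 1]{Fernandez2022}, is the simplest rigorous one that we know in the literature.

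The purpose of this paper is to prove Theorem~1 of \cite{FdM2023} with a single passage to the limit, taken on the real line. Let $G$ be a centered Gaussian field on $\Sq$, independent of the sample, whose covariance is the centered kernel of the test, and consider
\begin{align*}
W_n:=\frac{G(\bX_1)+\cdots+G(\bX_n)}{\sqrt{n}}.
\end{align*}
Given the sample, $W_n$ is exactly normal, and its variance is the test statistic plus a constant. Given the field, $W_n$ is asymptotically normal under $\Hcal_0$, and its variance $\int G^2\,\rd\nu_q$ is the chi-squared series. Comparing the two descriptions proves the theorem.

Linearizing a quadratic form with an auxiliary Gaussian is an old device, known in physics as the Hubbard--Stratonovich transformation. The closest earlier use that we know is by \citet[Equation 9]{vanHameren1998}. They write the moment generating function of a quadratic discrepancy on the hypercube as the Gaussian average of an $n$th power, which is the identity behind our proof, and evaluate it by a formal saddle point expansion. We add the observation that, at negative arguments, the integrand is a characteristic function. The scalar CLT and bounded convergence then give a complete proof.

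Section~\ref{sec:tests} defines the statistics. Section~\ref{sec:theory} states their expansions, null limit, and omnibusness, and compares our argument with the standard ones. All proofs are in Appendix~\ref{app:proofs}.

\section{Test statistics}
\label{sec:tests}

\subsection{Common framework}
\label{sec:frame}

Fix $q\geq1$ and put $\lambda:=(q-1)/2$. One normalization serves both the circle and the higher-dimensional spheres: let $Z_0:=1$ and, for $k\geq1$,
\begin{align*}
Z_k(\cos\theta):=\begin{cases}
2\cos(k\theta),&q=1,\\
(1+k/\lambda)\,C_k^{\lambda}(\cos\theta),&q\geq2,
\end{cases}
\end{align*}
where the Gegenbauer polynomials are defined by $\sum_{k\geq0}\rho^kC_k^\lambda(t)=(1-2\rho t+\rho^2)^{-\lambda}$. Applying $1+\lambda^{-1}\rho\,\partial/\partial\rho$ to this definition, or summing a geometric series if $q=1$, gives
\begin{align}
F(\rho,t):=\frac{1-\rho^2}{(1-2\rho t+\rho^2)^{\lambda+1}}=\sum_{k=0}^\infty\rho^kZ_k(t),\quad |\rho|<1,\quad t\in[-1,1].\label{eq:gen}
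\end{align}
We write $d_{k,q}:=Z_k(1)$. By \eqref{eq:gen}, $d_{k,q}=\binom{k+q-1}{k}+\binom{k+q-2}{k-1}$ for $k\geq1$.

The polynomials $Z_k$ satisfy the classical \emph{addition formula}
\begin{align}
Z_k(\bx'\by)=\sum_{r=1}^{d_{k,q}}e_{k,r}(\bx)\,e_{k,r}(\by),\quad \bx,\by\in\Sq,\quad k\geq0,\label{eq:add}
\end{align}
where the real polynomials $\{e_{k,r}\}_{k,r}$ are orthonormal in $L^2(\nu_q)$ and $e_{0,1}=1$. A short proof is given in Lemma~\ref{lem:add}. In particular, $\int e_{k,r}\,\rd\nu_q=0$ for $k\geq1$, and $|Z_k|\leq d_{k,q}$ on $[-1,1]$ by the Cauchy--Schwarz inequality.

\subsection{Smooth maximum and Poisson kernel}
\label{sec:kernels}

Both statistics are functions of the angles $\theta_{ij}:=\cos^{-1}(\bX_i'\bX_j)$.

\begin{definition}[Test statistics; \citealp{FdM2023}]\label{def:stats}
For fixed $\kappa>0$ and $0<\rho<1$, let
\begin{align*}
\psi_1(\theta):=e^{\kappa(\cos\theta-1)},\qquad
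\psi_2(\theta):=\frac{1-\rho^2}{(1-2\rho\cos\theta+\rho^2)^{(q+1)/2}},
\end{align*}
and $\tilde\psi_\ell:=\psi_\ell-\E_{\Hcal_0}[\psi_\ell(\theta_{12})]$. The \emph{smooth maximum} ($\ell=1$) and \emph{Poisson kernel} ($\ell=2$) tests reject $\Hcal_0$ for large values of
\begin{align*}
T_{n,\ell}:=\frac{2}{n}\sum_{1\leq i<j\leq n}\tilde\psi_\ell(\theta_{ij}).
\end{align*}
\end{definition}

Since $\theta_{ii}=0$, including the diagonal terms only shifts the statistic:
\begin{align}
S_{n,\ell}:=\frac1n\sum_{i,j=1}^n\tilde\psi_\ell(\theta_{ij})=T_{n,\ell}+\tilde\psi_\ell(0).\label{eq:V}
\end{align}

\section{Theoretical properties}
\label{sec:theory}

The \emph{weights} $w_{k,q,\ell}$ are the coefficients of $\psi_\ell$ in the orthogonal polynomials $Z_k$. Their values are known: the case $\ell=1$ is an expansion of Gegenbauer \citep[Section 11.5]{Watson1944}, and both cases appear, in another normalization, in \citet[Proposition 3]{FdM2023}. We derive them from \eqref{eq:gen}.

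\begin{proposition}[Weights]\label{prp:weights}
Let $q\geq1$, $\kappa>0$, and $0<\rho<1$. For $\ell=1,2$, the expansion $\psi_\ell(\theta)=\sum_{k\geq0}w_{k,q,\ell}Z_k(\cos\theta)$ holds uniformly on $[0,\pi]$, with the positive weights
\begin{align*}
w_{k,q,1}=\Gamma(\lambda+1)\,(2/\kappa)^{\lambda}\,e^{-\kappa}\,\Ical_{k+\lambda}(\kappa),\qquad w_{k,q,2}=\rho^k,
\end{align*}
where $\Ical_a(\kappa):=\sum_{j\geq0}(\kappa/2)^{a+2j}/(j!\,\Gamma(a+j+1))$ is the modified Bessel function. Moreover,
\begin{align}
\tilde\psi_\ell(\theta)=\sum_{k=1}^\infty w_{k,q,\ell}Z_k(\cos\theta),\qquad \sum_{k=1}^\infty w_{k,q,\ell}\,d_{k,q}=\tilde\psi_\ell(0)<\infty.\label{eq:exp}
\end{align}
\end{proposition}

\subsection{Asymptotic properties}
\label{sec:asymp}

The next result is Theorem~1 of \cite{FdM2023}. We denote convergence in distribution by $\rightsquigarrow$.

\begin{theorem}[Null asymptotic distribution]\label{thm:null}
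Fix $q\geq1$, $\kappa>0$, $0<\rho<1$, and $\ell\in\{1,2\}$. If $\Hcal_0$ holds, then
\begin{align*}
T_{n,\ell}\rightsquigarrow\sum_{k=1}^\infty w_{k,q,\ell}\,Y_k-\tilde\psi_\ell(0)\quad\text{as }n\to\infty,
\end{align*}
where $Y_1,Y_2,\ldots$ are independent and $Y_k\sim\chi^2_{d_{k,q}}$.
\end{theorem}

\begin{remark}\label{rem:general}
The proof uses only \eqref{eq:exp} and the nonnegativity of the weights. It therefore gives the same conclusion for every Sobolev kernel $\tilde\psi(\theta)=\sum_{k\geq1}w_kZ_k(\cos\theta)$ with $w_k\geq0$ and $\sum_{k\geq1}w_kd_{k,q}<\infty$.
\end{remark}

Strictly positive weights make a Sobolev test omnibus \citep{Gine1975}. We include the standard argument, which recovers Corollary~1 of \cite{FdM2023} without requiring $\mathrm{P}$ to have a density.

\begin{corollary}[Omnibusness]\label{cor:omnibus}
Fix $q$, $\kappa$, $\rho$, and $\ell$ as in Theorem~\ref{thm:null}. For an iid sample from any $\mathrm{P}\neq\nu_q$, $T_{n,\ell}\to\infty$ almost surely. Hence the test is consistent against $\mathrm{P}$ at any level $\alpha\in(0,1)$, with exact or asymptotic critical values.
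\end{corollary}

\subsection{Comparison with other proofs}
\label{sec:comp}

Starting from \eqref{eq:add} and \eqref{eq:exp}, the truncation proof of Theorem~\ref{thm:null} has four steps:
\begin{enumerate}[label=(\textit{\roman*}),itemsep=0pt]
\item cut the kernel at degree $K$, and apply the multivariate CLT and the continuous mapping theorem;
\item bound the discarded part of the statistic uniformly in $n$;
\item show that the truncated limit laws converge as $K\to\infty$;
\item interchange the limits in $n$ and $K$ by an approximation theorem \citep[Theorem 3.2]{Billingsley1999}.
\end{enumerate}
Citing the Hilbert space CLT moves the corresponding work into the proof of that theorem.

In our proof, one line, Equation \eqref{eq:key}, replaces the four steps. Its only preparation is to define a Gaussian series, which does not depend on $n$, and its conclusion is read off from the continuity theorem for Laplace transforms. All degrees are treated at once, and the only bound needed uniformly in $n$ is $|\cos|\leq1$. The argument is specific to the setting of Remark~\ref{rem:general}. It does not address kernels with negative or merely square-summable weights, which the general theory of $U$-statistics covers and Theorem~\ref{thm:null} does not require.

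The analytic input is also small. The addition formula, the degrees of freedom, and both sequences of weights come from the single function $F$ in \eqref{eq:gen}. We need neither the Funk--Hecke formula nor the completeness or dimension count of spherical harmonics, and the circle requires no separate proof.

\appendix

\section{Proofs}
\label{app:proofs}

Besides basic analysis, and the CLT and strong law of large numbers for real iid variables, we use three textbook results.
\begin{enumerate}[label=(\textit{\alph*}),ref=(\textit{\alph*}),itemsep=0pt]
\item\label{it:series} A series of independent centered random variables with summable variances converges almost surely and in mean square \citep[Chapter VII]{Feller1971}.
\item\label{it:laplace} If $V_n$ and $V$ take values in $[0,\infty)$ and $\E[e^{-sV_n}]\to\E[e^{-sV}]$ for all $s>0$, then $V_n\rightsquigarrow V$ \citep[Section XIII.1]{Feller1971}.
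\item\label{it:poisson} For $\bz\in\Sq$, the function $p(\bu,\bz):=(1-\|\bu\|^2)/\|\bu-\bz\|^{q+1}$ is harmonic in $\|\bu\|<1$. Every $h$ that is harmonic near the closed unit ball satisfies $h(\bu)=\int p(\bu,\bz)h(\bz)\,\rd\nu_q(\bz)$ for $\|\bu\|<1$ \citep[Chapter 1]{Axler2001}.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prp:weights}]
For $\ell=2$, the expansion is \eqref{eq:gen}. For $\ell=1$, we first expand $t^m$, $m\geq0$, by Lagrange inversion. The substitution $v=\rho/(1+\rho^2)$ is conformal near $0$, and
\begin{align*}
1-2vt=\frac{1-2\rho t+\rho^2}{1+\rho^2},\qquad \frac{\rd v}{\rd\rho}=\frac{1-\rho^2}{(1+\rho^2)^2}.
\end{align*}
The binomial series and \eqref{eq:gen} therefore give
\begin{align*}
\binom{\lambda+m}{m}(2t)^m
&=\Res_{v=0}\frac{(1-2vt)^{-\lambda-1}}{v^{m+1}}
=\Res_{\rho=0}\frac{(1+\rho^2)^{\lambda+m}F(\rho,t)}{\rho^{m+1}}
=\sum_{k+2j=m}\binom{\lambda+m}{j}Z_k(t),
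\end{align*}
with $k,j\geq0$. Writing out the binomial coefficients,
\begin{align}
\frac{(\kappa t)^m}{m!}=\Gamma(\lambda+1)\sum_{k+2j=m}\frac{(\kappa/2)^{k+2j}}{j!\,\Gamma(\lambda+k+j+1)}\,Z_k(t).\label{eq:powers}
\end{align}
Now sum over $m$. At $t=1$ the terms are positive and add up to $e^\kappa$. Since $|Z_k(t)|\leq Z_k(1)$, the double series converges absolutely on $[-1,1]$. Collecting the terms in $Z_k$ and multiplying by $e^{-\kappa}$ yields the expansion of $\psi_1$.

Both expansions are dominated termwise by their values at $\theta=0$, so they converge uniformly. By \eqref{eq:add}, $\E_{\Hcal_0}[Z_k(\bX_1'\bX_2)]=0$ for $k\geq1$. Thus $\E_{\Hcal_0}[\psi_\ell(\theta_{12})]=w_{0,q,\ell}$, which gives \eqref{eq:exp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
We drop the subscripts $q$ and $\ell$. Let $\bxi=\{\xi_{k,r}\}$ be iid $\mathcal{N}(0,1)$ variables, independent of the sample, and set
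\begin{align*}
G(\bx):=\sum_{k=1}^\infty\sqrt{w_k}\sum_{r=1}^{d_k}\xi_{k,r}\,e_{k,r}(\bx),\qquad
Q:=\sum_{k=1}^\infty w_k\sum_{r=1}^{d_k}\xi_{k,r}^2,\qquad
W_n:=\frac{1}{\sqrt n}\sum_{i=1}^nG(\bX_i),
\end{align*}
with $G(\bx):=0$ where its series diverges. The variable $Q$ has the law of $\sum_{k\geq1}w_kY_k$, and $\E[Q]<\infty$ by \eqref{eq:exp}. In view of \eqref{eq:V}, we have to show that $S_n\rightsquigarrow Q$.

\textit{Conditioning on the sample.} For each $\bx$, the $k$th term of $G(\bx)$ has variance $w_kd_k$, so \ref{it:series} applies to the series. Hence $G$ is a centered Gaussian field, with $\E[G(\bx)G(\by)]=\tilde\psi(\cos^{-1}(\bx'\by))$ by \eqref{eq:add} and \eqref{eq:exp}. Given the sample, $W_n$ is therefore $\mathcal{N}(0,S_n)$. In particular, $S_n\geq0$.

\textit{Conditioning on the field.} For almost every $\bxi$, the series of $G$ converges $\nu$-almost everywhere, by Fubini's theorem, and in $L^2(\nu)$, because $Q<\infty$. Orthonormality gives $\int G\,\rd\nu=0$ and $\int G^2\,\rd\nu=Q$. Given $\bxi$, the $G(\bX_i)$ are therefore iid with mean $0$ and variance $Q$, and $W_n\rightsquigarrow\mathcal{N}(0,Q)$ by the CLT.

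Combining the two descriptions, bounded convergence gives, for every $u\in\mathbb{R}$,
\begin{align}
\E\big[e^{-u^2S_n/2}\big]=\E[\cos(uW_n)]=\E\big[\E[\cos(uW_n)\mid\bxi]\big]\longrightarrow\E\big[e^{-u^2Q/2}\big].\label{eq:key}
\end{align}
By \ref{it:laplace}, $S_n\rightsquigarrow Q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:omnibus}]
Suppose that $\int e_{k,r}\,\rd\mathrm{P}=0$ for all $k\geq1$ and all $r$. By \eqref{eq:add} and \eqref{eq:powers}, $\by\mapsto(\bx'\by)^m$ has the same integral under $\mathrm{P}$ and $\nu_q$ for all $\bx\in\Sq$ and $m\geq0$. The two measures then have the same characteristic function, contrary to $\mathrm{P}\neq\nu_q$. So $\mu:=\int e_{k,r}\,\rd\mathrm{P}\neq0$ for some $k\geq1$ and $r$.

By \eqref{eq:add} and \eqref{eq:exp}, $S_{n,\ell}$ is a sum of squares with positive weights. Keeping one term,
\begin{align*}
\frac{S_{n,\ell}}{n}\geq w_{k,q,\ell}\bigg(\frac1n\sum_{i=1}^ne_{k,r}(\bX_i)\bigg)^2\longrightarrow w_{k,q,\ell}\,\mu^2>0\quad\text{almost surely}.
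\end{align*}
Thus $T_{n,\ell}\to\infty$ almost surely, while the critical values remain bounded by Theorem~\ref{thm:null}.
\end{proof}

It remains to prove the addition formula, for which only \eqref{eq:gen} and \ref{it:poisson} are needed. Textbooks construct the zonal harmonics first and then expand the Poisson kernel in them \citep[Chapter 5]{Axler2001}. We go in the opposite direction, and finish with their usual reproducing kernel argument.

\begin{lemma}[Addition formula]\label{lem:add}
Let $q\geq1$. There are real polynomials $\{e_{k,r}:k\geq0,\,1\leq r\leq d_{k,q}\}$, orthonormal in $L^2(\nu_q)$ and with $e_{0,1}=1$, for which \eqref{eq:add} holds.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:add}]
Let $\bx,\by\in\Sq$ and $\rho,\sigma\in(-1,1)$, and note that $p(\rho\bx,\by)=F(\rho,\bx'\by)$. Applying \ref{it:poisson} to $h(\bu)=p(\sigma\bu,\by)$ at $\bu=\rho\bx$ gives
\begin{align*}
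\int_{\Sq}F(\rho,\bx'\bz)\,F(\sigma,\bz'\by)\,\rd\nu_q(\bz)=F(\rho\sigma,\bx'\by).
\end{align*}
The integrand is smooth in $(\rho,\sigma,\bz)$ and $\Sq$ is compact, so we may take Taylor coefficients at $\rho=\sigma=0$ under the integral. By \eqref{eq:gen}, those of $\rho^k\sigma^m$ are
\begin{align}
\int_{\Sq}Z_k(\bx'\bz)\,Z_m(\bz'\by)\,\rd\nu_q(\bz)=\begin{cases}Z_k(\bx'\by),&k=m,\\0,&k\neq m.\end{cases}\label{eq:rep}
\end{align}

Let $H_k\subset L^2(\nu_q)$ be the real span of the functions $\bz\mapsto Z_k(\bx'\bz)$, $\bx\in\Sq$. These are polynomials of degree at most $k$, so $H_k$ is finite-dimensional, and $H_0$ consists of the constants. By \eqref{eq:rep}, the spaces $H_k$ are mutually orthogonal, and $\int Z_k(\bx'\bz)f(\bz)\,\rd\nu_q(\bz)=f(\bx)$ for all $f\in H_k$. Expanding $\by\mapsto Z_k(\bx'\by)$ in an orthonormal basis $\{e_{k,r}\}_r$ of $H_k$, with $e_{0,1}=1$, therefore gives
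\begin{align*}
Z_k(\bx'\by)=\sum_{r=1}^{\dim H_k}e_{k,r}(\bx)\,e_{k,r}(\by).
\end{align*}
Setting $\by=\bx$ and integrating shows that $\dim H_k=Z_k(1)=d_{k,q}$.
\end{proof}

\end{document}
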